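# Large-Margin Learning with Limited Queries and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many statistical queries, or how many bits of communication between two data holders, are needed to learn a halfspace with margin $\gamma$ in $d$ dimensions. Apart from the margin, the data are arbitrary. The standard statistical query algorithm uses $\tilde O(\gamma^{-4})$ queries, while known lower bounds for interactive algorithms are about $\min\{d,\gamma^{-2}\}$. We show that in both models the cost of proper learning is $\tilde\Theta(\min\{\gamma^{-2},\sqrt d/\gamma\})$ whenever $\gamma\ge d^{-17/32}$. In particular, the dimension-free cost is $\tilde\Theta(\gamma^{-2})$. The same rates hold for Lipschitz generalized linear models. The main step is a lower bound that allows any number of rounds and unlimited local computation. It also shows that two-party least squares with condition number $\kappa\le d^{1/16}$ requires $\Omega(d\sqrt\kappa)$ bits.

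## 1 Introduction

### 1.1 Background

A distribution over examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ with $\|x\|\le1$ has *margin* $\gamma$ if some unit vector $w^\circ$ satisfies
$$y\,w^\circ\cdot x\ge\gamma\quad\text{almost surely.}$$
About $\gamma^{-2}$ examples suffice to learn such a distribution to constant error. Often, however, the learner cannot read the examples. In the statistical query model [16] it sees only approximate averages. In distributed learning [5] the examples belong to different parties, and every transmitted bit is charged.

The optimal cost has not been known in either model. Feldman, Guzmán and Vempala [11] implement the perceptron with $O(d/\gamma^2)$ statistical queries, which becomes $\tilde O(\gamma^{-4})$ after a random projection [4]. Estimating full gradients inside an accelerated method would still cost about $\gamma^{-3}$. In the distributed setting, Huang, Jin and Li [15], building on [1, 8], solve hard-margin SVM on a finite data set by exchanging, in our notation, $\tilde O(d+\sqrt d/\gamma)$ real numbers per party.

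On the other side, writing down a good classifier takes $\Omega(\min\{d,\gamma^{-2}\})$ bits. Dagan, Kur and Shamir [9] prove an $\Omega(d^2)$ bound at margin $\Theta(d^{-3/2})$, but for a single pass over the data. The interactive bounds in [7, 23] depend on the size of the domain or the bit length of the input, and allow exponentially small margins. To our knowledge, no earlier result rules out an interactive protocol with $d\cdot\mathrm{polylog}(d/\gamma)$ bits.

### 1.2 Model

Let $D$ be a distribution over examples with $\|x\|\le1$. We consider two tasks.

- **Halfspaces.** $D$ has margin $\gamma$. The learner must output $w\in\mathbb R^d$ with $\Pr[y\,w\cdot x\le0]\le\varepsilon$. Thus the learner is proper.
- **Generalized linear models.** A known loss $\ell(s,y)$ is convex and $1$-Lipschitz in $s$, and $\ell(0,y)$ is bounded. The labels are arbitrary. The learner must output $w\in\mathbb R^d$ whose risk $\mathbb E\,\ell(w\cdot x,y)$ exceeds the best risk in the unit ball by at most $\delta$.

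A *statistical query* with tolerance $\tau$ is a function $\phi$ from examples to $[-1,1]$. The answer is any number within $\tau$ of $\mathbb E_D\phi$.

In the *communication model*, Alice holds a distribution $D_A$, Bob holds $D_B$, and $D=(D_A+D_B)/2$. For instance, each may hold a finite data set. They share random coins and exchange bits in any number of rounds. Messages are arbitrary measurable functions of what the sender knows. Bob produces the output and may use his own data to do so. The cost is the worst-case number of bits.

The parties can answer a query by exchanging their rounded local averages. Hence
$$q\text{ queries of tolerance }\tau\text{ can be simulated with }O(q\log(2/\tau))\text{ bits.}\tag{1}$$

All algorithms must succeed with probability $2/3$. We assume $d\ge2$ and $\gamma,\varepsilon,\delta\le1/2$. A tilde hides factors polylogarithmic in $1/(\gamma\varepsilon)$ or in $1/\delta$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

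### 1.3 Results and discussion

#### 1.3.1 Algorithms

**Random directions.** Our algorithms never estimate a whole gradient. Each step estimates one derivative of a smoothed objective along a random sign vector. This gives $\tilde O(d+\sqrt d/\delta)$ queries for generalized linear models (Theorem 2) and $\tilde O(d+\sqrt d/\gamma)$ queries for halfspaces (Theorem 3).

**Random projection.** Projecting the data first gives $\tilde O(\delta^{-2})$ and $\tilde O(\gamma^{-2})$ queries in every dimension (Corollary 1).

The optimization ideas here are known. Coordinate and random-direction methods benefit from a Hessian of small trace [1, 19, 24]. We adapt them to bounded queries with adversarial errors, at a cost polylogarithmic in $1/\varepsilon$.

#### 1.3.2 Optimal cost

Our main contribution is a matching lower bound. Corollaries 1 and 2 and Theorem 5 together give the following.

**Theorem 1.** *Let $\varepsilon\le1/40$ and $\gamma\ge d^{-17/32}$. The number of bits needed to learn halfspaces with margin $\gamma$ is*
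$$\tilde\Theta\left(\min\left\{\frac1{\gamma^2},\ \frac{\sqrt d}{\gamma}\right\}\right).$$
*So is the number of statistical queries of tolerance $(\gamma\varepsilon)^C$, for any sufficiently large constant $C$. For generalized linear models with $d^{-17/32}\le\delta\le1/80$, in the worst case over losses, both statements hold with $\delta$ in place of $\gamma$ and $\varepsilon$.*

For smaller margins we prove a lower bound of $\Omega(d^{33/32})$ bits. This excludes protocols of nearly linear cost, but it does not match our upper bound.

The hard instance is a linear system built from two random rotations, one held by each party. A proposed solution is cheap to verify, so there are large rectangles of inputs on which the solution is nearly constant. A bound on the size of such rectangles therefore cannot suffice. We instead follow the protocol bit by bit. We show that it uncovers the solution one direction at a time, that each direction carries a small part of the solution, and that each costs $\Omega(d)$ bits.

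Section 2 gives the algorithms. Section 3 introduces the linear system, Section 4 analyzes it on one rectangle, and Section 5 treats a whole protocol. Section 6 derives the lower bounds for learning. Section 7 gives two applications and lists what remains open.

## 2 Queries along random directions

### 2.1 Warm-up: Lipschitz losses

Let $f:\mathbb R^d\to\mathbb R$ be twice continuously differentiable and $\mu$-strongly convex, with $\mu\le1$, minimizer $w^*$, and $\|\nabla f(0)\|\le1$. Let $g$ be uniform in $\{\pm1\}^d$. Suppose that
$$g^\top\nabla^2f(w)\,g\le\beta(g)\ \text{ for all }w,g,\qquad \mathbb E\,\beta(g)^2\le\Lambda^2/4.\tag{2}$$
Set $\theta=\sqrt{\mu/(d\Lambda)}\le1$ and start from $w=z=0$. In each step, put $v=(w+\theta z)/(1+\theta)$, draw a fresh $g$, and obtain a number $a$ within $\zeta=\mu/(100d)$ of $g\cdot\nabla f(v)$. Then update
$$w^+=v-\frac a\Lambda g,\qquad z^+=(1-\theta)z+\theta v-\frac{\theta a}{\mu}g.$$
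The next lemma is the usual analysis of accelerated coordinate descent [19], with an error term.

**Lemma 1.** *Let $\Psi_t$ be the value of $f(w)-f(w^*)+\frac\mu2\|z-w^*\|^2$ after $t$ steps. Then $\mathbb E\Psi_t\le2/\mu$ for all $t$, and $\mathbb E\Psi_T\le\mu/100$ for $T=\lceil(2/\theta)\log(25/\mu)\rceil$.*

*Proof.* Write $\nabla=\nabla f(v)$, and first suppose $a=g\cdot\nabla$. We have $\mathbb Ea^2=\|\nabla\|^2$ and $\mathbb Ea^4\le3\|\nabla\|^4$. By (2) and Cauchy–Schwarz,
$$\mathbb Ef(w^+)\le f(v)-\|\nabla\|^2/(2\Lambda).$$
With $\bar z=(1-\theta)z+\theta v$,
$$\tfrac\mu2\mathbb E\|z^+-w^*\|^2=\tfrac\mu2\|\bar z-w^*\|^2+\theta\,\nabla\cdot(w^*-\bar z)+\|\nabla\|^2/(2\Lambda).$$
Since $\theta(w^*-\bar z)=\theta(w^*-v)+(1-\theta)(w-v)$, the middle term is at most
$$\theta\left(f(w^*)-f(v)-\tfrac\mu2\|v-w^*\|^2\right)+(1-\theta)(f(w)-f(v)).$$
Adding these bounds and using convexity of the squared norm gives $\mathbb E\Psi^+\le(1-\theta)\Psi$.

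Now allow errors. The Hessian has trace at most $\Lambda/2$, so $\sqrt{f-f(w^*)}$ is $\sqrt\Lambda/2$-Lipschitz. An error of $\zeta$ in $a$ therefore changes $\sqrt{\Psi^+}$ by at most $2\zeta\sqrt{d/\Lambda}$. Since $\Psi_0\le1/\mu$, Minkowski's inequality and induction give
$$\sqrt{\mathbb E\Psi_t}\le(e^{-\theta t/2}+4\zeta d)/\sqrt\mu .$$
Both claims follow. ∎

**Theorem 2.** *A generalized linear model can be learned with probability $0.99$ from $O((d+\sqrt d/\delta)\log(1/\delta))$ queries of tolerance $\Omega(\delta/d^{3/2})$. On success the output has norm $O(1/\delta)$.*

*Proof.* Let $\tilde\ell(s,y)=\mathbb E\,\ell(s+\delta\xi,y)$ for a standard Gaussian $\xi$. Then $|\tilde\ell-\ell|\le\delta$, $|\tilde\ell'|\le1$ and $0\le\tilde\ell''\le1/\delta$. Take
$$f(w)=\mathbb E\,\tilde\ell(w\cdot x,y)+\tfrac\delta2\|w\|^2.$$
Condition (2) holds with $\mu=\delta$, $\beta(g)=\mathbb E_x(g\cdot x)^2/\delta+\delta d$ and $\Lambda=4/\delta+2\delta d$. Each step needs the single query $\tilde\ell'(v\cdot x,y)(g\cdot x)/\sqrt d$.

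With probability $0.99$ we have $\Psi_T\le\delta$. The excess risk is then at most $4\delta$, and $\|w\|\le1/\delta+\sqrt2$. Rescale $\delta$. ∎

### 2.2 Halfspaces

Applying Theorem 2 to the hinge loss would lose a factor $1/\varepsilon$. To avoid this we use a smoothed conditional value at risk [21].

**Theorem 3.** *Halfspaces with margin $\gamma$ can be learned with probability $0.98$ from $(d+\sqrt d/\gamma)\,\mathrm{polylog}(d/(\gamma\varepsilon))$ queries of tolerance $(\gamma\varepsilon/d)^{O(1)}$.*

*Proof.* Let $\psi(s)=\log(1+e^s)$, $r=2+\log(1/\varepsilon)$ and $\mu=\gamma^2/(2r)$. Define
$$f_0(w)=\min_t\left\{t+\tfrac1\varepsilon\mathbb E\,\psi(-y\,w\cdot x-t)\right\},\qquad f(w)=f_0(w)+\tfrac\mu2\|w\|^2.$$

*Accuracy.* Taking $w=(\gamma/\mu)w^\circ$ and $t=-\gamma^2/\mu+\log(1/\varepsilon)$ shows that $\min f\le-1$. Hence $\Psi_T\le\mu$ implies $f_0(w)<0$. The minimizing $t$ is then negative, and $\psi(-y\,w\cdot x-t)\ge|t|$ on every misclassified example. So the error is less than $\varepsilon$.

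*Smoothness.* The minimizer $t(w)$ solves $\mathbb E\,\psi'(-y\,w\cdot x-t)=\varepsilon$, and it is smooth in $w$. Thus $q=\psi'(-y\,w\cdot x-t(w))/\varepsilon$ is a probability density relative to $D$, bounded by $1/\varepsilon$. We have $\nabla f_0=-\mathbb E[q\,yx]$. Partial minimization can only decrease the Hessian, and $\psi''\le\psi'$. Therefore
$$g^\top\nabla^2f_0\,g\le\mathbb E[q\,(g\cdot x)^2]\le\left(\mathbb E_x|g\cdot x|^{2r}/\varepsilon\right)^{1/r}.$$
By the inequalities of Jensen and Khintchine, the right side has $L^2$ norm $O(r)$ over $g$. So (2) holds with $\Lambda=O(r+\mu d)$, and $1/\theta=O(d+r\sqrt d/\gamma)$.

*Queries.* At a point $v$, the function $h(t)=\mathbb E\,\psi'(-y\,v\cdot x-t)$ is decreasing and $1$-Lipschitz, and $|t(v)|\le\|v\|+r$. Run bisection, stopping when an answer is within $\tau$ of $\varepsilon$ or the interval is shorter than $\tau$. This finds $t$ with $|h(t)-\varepsilon|\le2\tau$.

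The difference between the weights $\psi'$ at $t$ and at $t(v)$ has constant sign, so its $L^1(D)$ norm is at most $2\tau$. One further query then gives $g\cdot\nabla f(v)$ to within $3\tau\sqrt d/\varepsilon$. We choose $\tau$ to make this at most $\zeta$.

By Lemma 1 and a union bound, all iterates have norm $O(\sqrt T/\mu)$ with probability $0.99$. We abort if this fails, so every bisection has logarithmic length. ∎

### 2.3 Removing the dimension

**Corollary 1.** *Halfspaces can be learned from $\tilde O(\min\{\gamma^{-2},\sqrt d/\gamma\})$ queries of tolerance $(\gamma\varepsilon)^{O(1)}$, or with that many bits. The same holds for generalized linear models with $\gamma=\varepsilon=\delta$.*

*Proof.* Let $d'=\lceil C\gamma^{-2}\log(1/(\gamma\varepsilon))\rceil$ for a large constant $C$. If $d\le d'$, use Theorems 2 and 3.

Otherwise let $S$ be a $d'\times d$ matrix with independent $N(0,1/d')$ entries. Let $w^\circ$ be the separator, or the best vector in the unit ball. Call $x$ bad if $\|Sx\|>2$ or $|Sw^\circ\cdot Sx-w^\circ\cdot x|>\gamma/2$. By the Johnson–Lindenstrauss estimate [4] and Markov's inequality, with probability $0.95$ we have $\|Sw^\circ\|\le2$, $\mathbb E_x\|Sx\|^2\le100$, and bad examples have mass $\eta\le(\gamma\varepsilon)^{\Omega(C)}$.

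Run the previous algorithms on $(Sx/2,y)$ conditioned on $x$ not being bad. For large $C$, the mass $\eta$ is far below the required tolerance, so queries to $D$ simulate queries to this distribution. For halfspaces it has margin $\gamma/8$, and we ask for error $\varepsilon/2$. For generalized linear models we use the loss $\ell(4s,y)/4$ and ask for excess risk $\delta/100$.

If the result is $w'$, output $2S^\top w'$. Bad examples add at most $\eta$ to the error, or $O(\sqrt\eta/\delta)$ to the excess risk. The communication bounds follow from (1). ∎

## 3 A linear system with two rotations

In Sections 3–5, $k$ is an integer exceeding a universal constant $k_0$, and $m\ge k^{32}$ is even. Asymptotic notation is for $k\to\infty$, uniformly in $m$. Put $\lambda=1-1/k$, and let $\mathbf e$ be the first basis vector of $\mathbb R^m$.

Alice holds $X$ and Bob holds $Y$, which are independent Haar matrices in $SO(m)$. Define $w,u\in\mathbb R^m$ by
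$$w=\mathbf e+\lambda Xu,\qquad u=Yw.\tag{3}$$
Then $w=\sum_{j\ge0}\lambda^j(XY)^j\mathbf e$. Summing the series takes about $k$ exchanges of a vector. We will show that no protocol does substantially better.

We write $|\mathcal A|$ for the Haar measure of $\mathcal A\subseteq SO(m)$. We use three standard facts about a Haar matrix $U$.

- **(H1)** If $\phi$ is $1$-Lipschitz in Frobenius norm, then $\operatorname{Var}\phi(U)\le8/m$.
- **(H2)** If $|\mathcal A|\ge e^{-km}$ and $X$ is Haar conditioned on $\mathcal A$, then $X$ and $U$ can be coupled so that $\mathbb E\|X-U\|_F^2\le16k$.
- **(H3)** For every $j\ge1$, $\mathbb EU^j=c_jI$ with $|c_j|\le1/m$.

The first two are the Poincaré and transportation inequalities implied by the Ricci curvature $(m-2)/4$ of $SO(m)$ [2, 20]. The third follows from conjugation invariance and the eigenangle density $\frac1\pi\big(\frac m2+\sum_{l=1}^{m/2-1}\cos2l\vartheta\big)$ on $[0,\pi]$ [18], which gives $\mathbb E\operatorname{tr}U^j\in\{0,1\}$.

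The next lemma says that alternating products of two rotations hide a vector from tests chosen by either party. It is an analogue of the mixing of interleaved group products [14]. Its proof is in Appendix A.

**Lemma 2.** *Let $X_0,Y_0$ be independent Haar matrices, and let $R=\sum_{j\ge1}\lambda^j(X_0Y_0)^j$. Let $F,G$ be random matrices with $m$ rows such that $\|F\|_F\le a$ and $\|G\|_F\le b$. Suppose that either*

1. *$(Y_0,F,G)$ is independent of $X_0$, or*
2. *$(X_0,F)$ is independent of $(Y_0,G)$.*

*Then $\mathbb E\|G^\top RF\|_F^2=O(a^2b^2k^3/\sqrt m)$.*

Call $(X,Y)$ *regular* if $|\mathbf e\cdot w-1|\le1/4$. By Lemma 2 with $F=G=\mathbf e$, this has probability $1-o(1)$. From $\|w-\mathbf e\|=\lambda\|w\|$ we get $(1-\lambda^2)\|w\|^2=2\,\mathbf e\cdot w-1$. Hence every regular pair satisfies
$$k/4\le\|w\|^2=\|u\|^2\le3k/2.\tag{4}$$

## 4 Large rectangles

We first describe what Bob can know about $w$ on a large rectangle. The part of $w$ that he can predict lies in a small subspace $V$, and $Y$ maps that part almost back into $V$. It will be essential that $V$ depends only on Alice's side of the rectangle.

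**Lemma 3.** *For every $\mathcal A$ with $|\mathcal A|\ge e^{-km}$ there is a subspace $V=V(\mathcal A)$ of dimension at most $k^8$ with the following property. Let $|\mathcal B|\ge e^{-km}$, and let $z=z(Y)$ satisfy $\|z\|\le1$. Condition on $(X,Y)\in\mathcal A\times\mathcal B$, and let $p$ be the projection of $w$ onto $V$. Then with probability at least $1-1/k$, either $(X,Y)$ is not regular or*
$$|z\cdot(w-p)|\le1\qquad\text{and}\qquad\operatorname{dist}(Yp,V)\le2.\tag{5}$$

*Proof.* **The subspace.** By (H2), write $X=X_0+K$ and $Y=Y_0+L$. Here $X_0$ and $Y_0$ are Haar, $(X_0,K)$ is independent of $(Y_0,L)$, and $\mathbb E\|K\|_F^2,\ \mathbb E\|L\|_F^2\le16k$. The first coupling is chosen using $\mathcal A$ alone.

Let $\Gamma=\mathbb E[KK^\top+K^\top K]$. Let $V$ be spanned by $\mathbf e$ and the eigenvectors of $\Gamma$ with eigenvalue above $k^{-6}$. Let $P$ be the projection onto $V$, and put $Q=I-P$. Then
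$$N:=\dim V\le1+32k^7,\qquad\|Q\Gamma Q\|\le k^{-6}.\tag{6}$$

**Two expansions.** Let $R=\sum_{j\ge1}\lambda^j(X_0Y_0)^j$ and $R'=\sum_{j\ge1}\lambda^j(Y_0X_0)^j$. Equation (3) gives
$$(I-\lambda X_0Y_0)w=\mathbf e+\lambda Ku+\lambda X_0Lw,$$
$$(I-\lambda Y_0X_0)u=Lw+Y_0(\mathbf e+\lambda Ku).$$
Multiplying by $I+R$ and $I+R'$ respectively,
$$w=\mathbf e+\lambda Ku+R\mathbf e+\lambda RKu+RY_0^\top Lw,\tag{7}$$
$$u=Lw+R'Lw+\lambda^{-1}R'X_0^\top\mathbf e+R'X_0^\top Ku.\tag{8}$$
We test (7) against the block matrix $G=[\,Qz,\ QY^\top P\,]$, which depends on Bob's variables. We test (8) against $F=QX^\top P$, which depends on Alice's. Both have squared Frobenius norm at most $N+1$, and $G^\top\mathbf e=0$.

**Bounding the coefficients.** Let $\mathcal E$ be the event that $\|K\|_F,\|L\|_F\le k^{9/8}$. It fails with probability $O(k^{-5/4})$. Call a random matrix $M$ *small* if $\mathbb E[\|M\|_F^2\mathbf 1_{\mathcal E}]=O(k^{-7/2})$.

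Consider the six matrices
$$G^\top R\mathbf e,\quad G^\top RY_0^\top L,\quad F^\top R'X_0^\top\mathbf e,\quad F^\top R'X_0^\top K,\quad G^\top RK,\quad F^\top R'L.$$
To bound them on $\mathcal E$, replace each of $K,L$ by zero when its Frobenius norm exceeds $k^{9/8}$. Case 1 of Lemma 2 applies to the first four and case 2 to the last two, with the parties exchanged for $R'$. Each has mean square
$$O(k^7\cdot k^{9/4}\cdot k^3/\sqrt m)=O(k^{-15/4}),$$
so each is small.

The remaining coefficients are $G^\top K$ and $F^\top L$. The first has blocks $z^\top QK$ and $PLQK+PY_0QK$. The second equals $PKQL+PX_0QL$. Conditioning on Bob's variables and using (6), we get
$$\mathbb E\|z^\top QK\|^2\le k^{-6},\qquad\mathbb E\big[(\|LQK\|_F^2+\|KQL\|_F^2)\mathbf 1_{\mathcal E}\big]\le2k^{-6}k^{9/4}.$$
Since $Y_0$ is Haar and independent of $K$, we have $\mathbb E\|PY_0QK\|_F^2\le16kN/m$. The same bound holds for $PX_0QL$. So $G^\top K$ and $F^\top L$ are small too.

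By Markov's inequality, with probability $1-O(k^{-5/4})\ge1-1/k$ all eight coefficients have norm at most $k^{-9/8}$. Suppose this happens and $(X,Y)$ is regular. Then (4), (7) and (8) give
$$\eta:=\max\{|z\cdot Qw|,\ \|PYQw\|,\ \|PXQu\|\}=O(k^{-5/8}).$$
This proves the first part of (5).

**Conservation of norm.** We have $p-\mathbf e=\lambda PXu$ and $Pu=PYp+PYQw$. Therefore
$$\|p-\mathbf e\|\le\|Pu\|+\eta\le\|PYp\|+2\eta.$$
As $Y$ is orthogonal,
$$\begin{aligned}\operatorname{dist}(Yp,V)^2&=\|p\|^2-\|PYp\|^2\\&\le\|p\|^2-\|p-\mathbf e\|^2+4\eta\|p-\mathbf e\|\\&=2\,\mathbf e\cdot w-1+O(k^{-1/8})\le4.\qquad∎\end{aligned}$$

## 5 Following a protocol

**Theorem 4.** *Suppose a protocol uses at most $km/10^5$ bits and Bob outputs a unit vector $\hat w$. Then with probability at least $0.99$, the pair $(X,Y)$ is regular and $(\hat w\cdot w)^2\le\|w\|^2/10$.*

The proof keeps a record $S$ of the directions on which the protocol has constrained $Y$. This bookkeeping resembles density restoration in lifting theorems [13] and the clean-up steps of [12].

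Given $Y$, say that a subspace $S$ is *closed for* a subspace $V$ if
$$\operatorname{dist}(Yv,\ V+S+YS)\ge\|v\|/2\quad\text{for all }v\in(V+S+YS)\cap S^\perp.$$
If $S$ is closed for $V$, then it is closed for every subspace of $V$.

**Lemma 4.** *Suppose $S$ is closed for $V$, $p\in V$, and (5) holds for some $z\perp S$ with $\|z\|\le1$. Then $|z\cdot w|\le5$.*

*Proof.* Let $v$ be the component of $p$ orthogonal to $S$. Then $v\in V+S$ and $Yv-Yp\in YS$. Closedness gives $\|v\|\le2\operatorname{dist}(Yp,V)\le4$. Hence $|z\cdot w|\le|z\cdot v|+1\le5$. ∎

*Proof of Theorem 4.* Fix the coins. The protocol is a binary tree of depth $c\le km/10^5$, and the inputs reaching a node $\nu$ form a rectangle $\mathcal A_\nu\times\mathcal B_\nu$. Let $V_\nu=V(\mathcal A_\nu)$ if $|\mathcal A_\nu|\ge e^{-km}$, and let $V_\nu=\{0\}$ otherwise. For an internal node, let $W_\nu$ be the sum of $V_{\nu'}$ over its children $\nu'$. These subspaces depend only on the protocol.

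**The record.** Start with $S=\{0\}$ and follow the path of the input. At each internal node $\nu$, repeat the following step until no vector is selected.

> Put $T=W_\nu+S+YS$. Take an ordered $1/4$-net of the unit sphere of $T\cap S^\perp$, with at most $9^{\dim T}$ points. If some net point $z$ has $\operatorname{dist}(Yz,T)\le3/4$, select the first such point and add it to $S$.

The nets are fixed measurable functions of the subspace. The selected vectors $z_1,z_2,\ldots$ are orthonormal. When the repetition ends, $S$ is closed for $W_\nu$.

Let $S_\nu$ be the value of $S$ on arrival at $\nu$. Because $W$ looks one bit ahead, $S_\nu$ is closed for $V_\nu$ at every node other than the root.

**Few vectors are selected.** Let $n=\lfloor k/1000\rfloor$. The first $n$ selections, if they occur, are described by a leaf, $n$ nodes on its path, and $n$ net indices. The number of descriptions is at most
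$$2^c\big(km\cdot9^{3k^8}\big)^n\le2^ce^{nm/40}.$$

Fix a description, and let $Y$ be Haar with no conditioning. The description defines $z_i$ as a function of $Yz_1,\ldots,Yz_{i-1}$. Given these images, $Yz_i$ is uniform on the unit sphere of $(YS)^\perp$, and $T$ is determined.

For $z_i$ to be selected, the projection of $Yz_i$ onto $T\cap(YS)^\perp$ must have squared norm at least $7/16$. That space has dimension at most $3k^8=o(m)$. By the tail bound for projections of a uniform unit vector [10, Lemma 2.2], the probability is at most $e^{-(7/32-o(1))m}\le e^{-m/8}$.

Thus $n$ selections occur with probability at most $2^ce^{-nm/10}$. This is $o(1)$ because $c\le nm/20$. The same tail bound, with a union bound over one net, shows that $\{0\}$ is closed for $V_{\rm root}$ with probability $1-o(1)$.

**Each vector carries little of $w$.** At the final leaf $\nu$, let $z_0$ be the normalized component of $\hat w$ orthogonal to $S_\nu$, or zero if that component vanishes. We regard $z_0$ as selected at the leaf.

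Fix $0\le i<n$ and a node $\nu$. Along the path to $\nu$, the record depends only on $Y$. So the event that $z_i$ is selected at $\nu$ is a rectangle $\mathcal A_\nu\times\mathcal B_{\nu,i}$. On it, $z_i$ is a function of $Y$ and is orthogonal to $S_\nu$.

For fixed $i$ these rectangles are disjoint. Those of measure below $e^{-km}$ have total measure at most $2^{c+1}e^{-km}$. Lemma 3 applies to each of the others with $V=V_\nu$, because $V_\nu$ depends only on $\mathcal A_\nu$.

Now take a union bound over $i$ and apply Lemma 4. Except with probability $n/k+o(1)<0.01$, the pair is regular, fewer than $n$ vectors are added to $S$, and every $z_i$ satisfies $|z_i\cdot w|\le5$. The vector $\hat w$ lies in the span of the $z_i$, including $z_0$. By (4),
$$(\hat w\cdot w)^2\le\sum_i(z_i\cdot w)^2\le25n\le k/40\le\|w\|^2/10.\qquad∎$$

## 6 Lower bounds

To turn (3) into a classification problem, we need a few linear tests that detect every large residual.

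**Lemma 5.** *There are $n=O(m)$ unit vectors $a_1,\ldots,a_n\in\mathbb R^m$ such that, for every $r\in\mathbb R^m$, at least $n/8$ of them satisfy $|a_i\cdot r|\ge\|r\|/(2\sqrt m)$.*

*Proof.* For $a$ uniform in $\{\pm m^{-1/2}\}^m$, the inequality holds with probability at least $3/16$, by the Paley–Zygmund inequality. These events are unions of two halfspaces, so they form a class of VC dimension $O(m)$. By uniform convergence, some sample of size $O(m)$ approximates all their probabilities to within $1/16$. ∎

**Theorem 5.** *Every protocol that learns halfspaces with margin $\gamma$ to error $1/40$ uses*
$$\Omega\left(\min\left\{\gamma^{-2},\ \sqrt d/\gamma,\ d^{33/32}\right\}\right)$$
*bits, even when each party holds $O(d)$ examples.*

*Proof.* We begin with the counting bound. Let $n=\min\{d,\lfloor\gamma^{-2}\rfloor\}-1$. Give Alice $n$ basis vectors with random labels, and give Bob another basis vector with label $+1$. The margin is at least $\gamma$. For fixed coins, a $c$-bit protocol has at most $2^c$ outputs. Each agrees with $95\%$ of Alice's labels with probability at most $2^{-0.7n}$. Hence $c=\Omega(\min\{d,\gamma^{-2}\})$.

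We may now assume that $d$ exceeds a large constant. Let $m$ be the largest even integer with $2m+1\le d$, and put
$$k=\left\lfloor\min\left\{\frac1{64\gamma\sqrt m},\ m^{1/32}\right\}\right\rfloor.$$
If $k\le k_0$, then $\sqrt d/\gamma=O(d)$ and the counting bound suffices. Otherwise we show that more than $km/10^5$ bits are needed.

Write a vector in $\mathbb R^{2m+1}$ as $(w',u',t)$, and define the residuals
$$r_A=w'-\lambda Xu'-t\mathbf e/\sqrt k,\qquad r_B=u'-Yw'.$$
Let $b=1/(16k\sqrt m)$, and take the $a_i$ from Lemma 5. Alice's examples are the coefficient vectors of the linear forms
$$(w',u',t)\mapsto(bt\pm a_i\cdot r_A)/2.$$
Bob's examples are defined in the same way from $r_B$. All examples have label $+1$ and norm at most $1$.

For a regular pair, $(w/\sqrt k,u/\sqrt k,1)$ has zero residuals and norm at most $2$. So the margin is at least $b/4\ge\gamma$.

Suppose $(w',u',t)$ has error at most $1/40$. Then $t>0$, since otherwise it misclassifies one example from every $\pm$ pair. If $\|r_A\|\ge t/(8k)$, then $|a_i\cdot r_A|\ge bt$ for an eighth of the indices, and the error is at least $1/32$. The same applies to $r_B$. So both residuals have norm below $t/(8k)$. Since
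$$(I-\lambda XY)(w'-tw/\sqrt k)=r_A+\lambda Xr_B$$
and $\|(I-\lambda XY)^{-1}\|\le k$, equation (4) gives
$$\|w'-tw/\sqrt k\|\le t/4\le\tfrac12\|tw/\sqrt k\|.$$
Thus $\hat w=w'/\|w'\|$ satisfies $(\hat w\cdot w)^2\ge\frac34\|w\|^2$. A learner achieves this with probability $2/3$ on every regular pair. By Theorem 4, it uses more than $km/10^5$ bits. ∎

**Corollary 2.** *The bound of Theorem 5 holds for generalized linear models with $\delta\le1/80$ in place of $\gamma$. For either task, the same bound divided by $\log(2/\tau)$ applies to the number of statistical queries of tolerance $\tau$.*

*Proof.* Put $\gamma=40\delta$ and $\ell(s,y)=\max\{0,\gamma-ys\}$. On a distribution with margin $\gamma$, the best risk in the unit ball is zero. Risk at most $\delta$ implies error at most $1/40$. The statement about queries follows from (1). ∎

When $\gamma\ge d^{-17/32}$, we have $\sqrt d/\gamma\le d^{33/32}$. The lower bounds then match Corollary 1, which proves Theorem 1.

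## 7 Applications and limitations

**Distributed least squares.** The bit complexity of distributed convex optimization goes back to Tsitsiklis and Luo [22]. The bounds in [17, 22] hold for arbitrary protocols, but have no polynomial dependence on the condition number $\kappa$. Bounds with such a dependence restrict the updates [3] or count matrix-vector products [6]. Theorem 4 needs neither restriction.

**Corollary 3.** *There is a constant $\kappa_0$ such that the following holds for $\kappa_0\le\kappa\le d^{1/16}$. Suppose the rows of a least squares problem in $d$ variables are split between two parties, and its Hessian has condition number at most $\kappa$. Approximating the minimizer to relative Euclidean error $1/4$ requires $\Omega(d\sqrt\kappa)$ bits in the worst case.*

*Proof.* Let $k=\lfloor\sqrt\kappa/4\rfloor$, and let $m$ be the largest even integer at most $d/2$. Use the equations (3), with one equation setting each unused variable to zero. The matrix of (3) is $I-T$, where
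$$T=\begin{pmatrix}0&\lambda X\\Y&0\end{pmatrix},\qquad\|T\|=1,\qquad\|T^2\|=\lambda.$$
So $\|I-T\|\le2$, and $(I-T)^{-1}=(I+T)(I-T^2)^{-1}$ has norm at most $2k$. The Hessian has condition number at most $16k^2\le\kappa$. Relative error $1/4$ in $(w,u)$ gives an estimate of $w$ with error below $\|w\|/2$. Apply Theorem 4. ∎

Up to logarithms, this is the communication used by accelerated gradient descent.

**Multi-pass streaming.** An algorithm with $p$ passes and $s$ bits of memory gives a protocol with at most $2ps$ bits. Theorem 5 therefore lower bounds $ps$ for finding an approximate linear separator. The one-pass bound of [9] is larger at margin $d^{-3/2}$, while ours applies to every number of passes.

**What remains open.** We have not determined the cost for $\gamma<d^{-17/32}$. Lemma 3 requires $m\ge k^{32}$, and we did not optimize this exponent. Also, the $\sqrt d/\gamma$ lower bound uses the requirement that the output be a halfspace. The counting bound does not, so the dimension-free rate $\tilde\Theta(\gamma^{-2})$ holds for improper learners as well.

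## Appendix A: Proof of Lemma 2

By scaling, assume $a=b=1$. For $j\ge1$, put $W=(X_0Y_0)^j$. It suffices to prove
$$\mathbb E\|G^\top WF\|_F^2=O(j/\sqrt m).\tag{9}$$
The lemma then follows from Minkowski's inequality, because $\sum_j\lambda^j\sqrt j=O(k^{3/2})$.

**Case 1.** Given $(Y_0,F,G)$, the matrix $U=X_0Y_0$ is Haar. For columns $f$ of $F$ and $g$ of $G$, the function $U\mapsto g^\top U^jf$ is $j\|f\|\|g\|$-Lipschitz. By (H1) and (H3), the left side of (9) is $O(j^2/m)$. It is also at most $1$, so (9) holds.

**Case 2.** Let $M=\mathbb E[WFF^\top W^\top\mid Y_0]$. Let $(X_0',F')$ be an independent copy of $(X_0,F)$, and put $W'=(X_0'Y_0)^j$. Since $\|GG^\top\|_F\le1$,
$$\big(\mathbb E\|G^\top WF\|_F^2\big)^2=\big(\mathbb E\langle GG^\top,M\rangle\big)^2\le\mathbb E\|M\|_F^2=\mathbb E\|F^\top W^\top W'F'\|_F^2.$$

Put $T=X_0Y_0$ and $Z=X_0'X_0^\top$. Both are Haar, and $T$ is independent of $(Z,F,F')$. Moreover,
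$$W^\top W'=\Phi:=T^{-j}(ZT)^j$$
is $2j$-Lipschitz in $T$. Let $H(Z)=\mathbb E_T\Phi$. Applying (H1) to each entry of $F^\top\Phi F'$ gives
$$\mathbb E\|F^\top\Phi F'\|_F^2\le32j^2/m+\mathbb E\|H(Z)\|^2.$$
As $\|H(Z)\|\le1$, it remains to show that $\mathbb E\|H(Z)\|=O(j^2/m)$.

We use integration by parts on the group, as in the Schwinger–Dyson equations [2]. Fix $Z$ and write $U=ZT$. For antisymmetric $E$, replacing $T$ by $T\exp(sE)$ does not change its law. Differentiating at $s=0$ gives
$$0=\mathbb E_T\left[\sum_{i=0}^{j-1}T^{-j}U^{j-i}\,E\,U^i-\sum_{i=1}^{j}T^{-(j-i)}\,E\,T^{-i}U^j\right].$$
Multiply on the right by $E$, and sum over the matrices $E=e_pe_q^\top-e_qe_p^\top$ with $p<q$, where $e_p$ are the standard basis vectors. For every matrix $B$,
$$\sum_EEBE=B^\top-(\operatorname{tr}B)I.$$
The term $i=0$ contributes $(1-m)H(Z)$. All the words in $T$ and $U$ are orthogonal matrices. Therefore
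$$(m-1)\|H(Z)\|\le\sum_{i=1}^{j-1}\big(1+\mathbb E_T|\operatorname{tr}U^i|\big)+\sum_{i=1}^{j}\big(1+\mathbb E_T|\operatorname{tr}(T^{-i}U^j)|\big).\tag{10}$$

Now average over $Z$, so that $U$ is Haar and independent of $T$. For a fixed orthogonal matrix $B$ and $1\le l\le j$, the function $U\mapsto\operatorname{tr}(BU^l)$ is $l\sqrt m$-Lipschitz. Its variance is at most $8l^2$ by (H1), and its mean has absolute value at most $1$ by (H3).

Each of the fewer than $2j$ terms in (10) therefore has expectation $O(j)$. This gives $\mathbb E\|H(Z)\|=O(j^2/m)$, and (9) follows. ∎
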